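# Risk Equivalence of Nonparametric Generalized Linear Models and Gaussian Regression under Locally Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolaczyk and Nowak showed that nonparametric generalized linear models admit the Gaussian rates of estimation over Besov balls, up to logarithmic factors. We compare the risks themselves. The setting is a regular one-parameter family on a compact interval, a fixed design, and a locally quadratic loss, such as squared Hellinger distance, summed over the design points. After a change of the Gaussian noise level by a factor $1\pm\epsilon$, every estimator in either model has a counterpart in the other. At each parameter value, the risk of the counterpart is larger by at most a factor $1+\epsilon$ and a multiple of the length of a coarse description of that value. For star-shaped classes with finite fat-shattering dimension at every scale, the ratio of the minimax risks tends to one whenever the total Gaussian risk grows faster than $\log n$. For non-Gaussian natural exponential families under squared-error or Hellinger loss, the order $\log n$ is sharp. As an application, a single estimator attains the exact Gaussian minimax constant over all range-restricted Besov bodies with $\alpha>0$ and $1/p<\alpha+1/2$, defined on the variance-stabilized scale. The estimators are obtained by duality, and no fast algorithm is claimed.

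**Key words:** Asymptotic equivalence, Besov space, exponential family, fat-shattering dimension, minimax constant, mutual information.

## 1 Introduction

The sharpest results in nonparametric function estimation belong to the Gaussian model. There one knows optimal constants as well as optimal rates, even for spatially inhomogeneous functions (Donoho and Johnstone 1998), and one estimator attains these constants across the Besov scale (Zhang 2005). Counts and proportions call instead for a nonparametric generalized linear model (NP-GLM). Prompted by gamma-ray burst and packet loss measurements, Kolaczyk and Nowak (2003) fitted such models by piecewise polynomials on recursive partitions. They showed that, for bounded natural parameters, the Gaussian rates over Besov balls survive up to logarithmic factors.

Behind that result lies a broader question. Once the parameter is measured in units of Fisher information, is estimation in an NP-GLM *exactly* as hard as in the Gaussian model? The usual route to such a statement is Le Cam's asymptotic equivalence. But the theorems of Grama and Nussbaum (1998, 2002) require Hölder smoothness above $1/2$, which excludes the jumps and spikes that multiscale methods were designed for.

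We answer the question for regular families on a compact parameter interval, fixed designs, and locally quadratic losses summed over the design points. No smoothness is assumed. The remainder in our comparison is the number of nats needed to describe the unknown function to a *fixed* accuracy. For a star-shaped class with finite fat-shattering dimension at every scale this number is $O(\log n)$, whereas the total risk typically grows as a power of $n$. The two minimax risks are then asymptotically equal. Since entire risk functions are compared, adaptation results transfer too. We also show by counterexamples that the hypotheses on the class and on the loss cannot simply be dropped.

The earlier work closest to ours is of two kinds. The first concerns rates. Brown *et al.* (2010) use binning and variance stabilization to obtain optimal rates over certain Besov balls of Hölder continuous functions. Baraud and Chen (2020) and Chen (2022) give robust Hellinger bounds for general models. Li *et al.* (2025) determine the minimax risk in exponential families over bounded star-shaped sets, up to constant factors. The second kind gives exact constants for smooth classes, either directly (Efromovich 1996) or through the equivalence theorems cited above. We know of no earlier result that gives exact constants in an NP-GLM over general classes, or over the full Besov range.

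Our method is related to the channel universality found in rank-one matrix estimation and the stochastic block model (Krzakala *et al.* 2016; Deshpande *et al.* 2017). In those problems every entry of the signal is small by assumption. Here the signal is of order one, and we make its uncertainty small by revealing a coarse description, which must afterwards be withdrawn. We also use three classical tools: the weak-signal expansion of mutual information (Prelov and van der Meulen 1993), the tensorization of the "more capable" ordering (Körner and Marton 1977), and differentiation of information along an erasure channel (Ashikhmin *et al.* 2004). The last serves the purpose that the identity of Guo *et al.* (2005) serves for Gaussian noise.

Section 2 defines the models. Section 3 states the comparison theorems and their limits. Section 4 applies them to Besov classes and to shape-constrained count data, and Section 5 discusses what remains open. All proofs are collected in the appendix.

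## 2 The Two Models.

### 2.1 *Regular Families.*

Let $J$ be a compact interval of positive length, and let $\{P_x:x\in J\}$ be distinct laws with positive densities $p_x$ relative to a $\sigma$-finite measure. We call the family *regular* if $x\mapsto\log p_x(y)$ has three continuous derivatives, all bounded in absolute value by a function $F(y)$, and if the score $S_x=\partial_x\log p_x$ and the envelope $F$ satisfy

$$E_xS_x^2=1\quad(x\in J),\qquad \sup_{x\in J}E_xe^{c_0F}<\infty\quad\text{for some }c_0>0. \tag{1}$$

The main example is a nondegenerate natural exponential family (NEF), with densities $\exp[\{y\theta-b(\theta)\}/\tau]$ and known dispersion $\tau$. Restrict $\theta$ to a compact interval in the interior of the natural parameter space, and put $x=g(\theta)$, where $g'=(b''/\tau)^{1/2}$. Then (1) holds with $F(y)$ a multiple of $1+|y|$. Up to an additive constant, $x=2\sqrt\mu$ for Poisson counts with mean $\mu$, and $x=2\sqrt m\arcsin\sqrt p$ for binomial $(m,p)$ counts. Suitably scaled logistic and Student location families are also regular.

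For an unknown $\gamma\in J^n$ we compare the models

$$y_i\sim P_{\gamma_i},\qquad i=1,\dots,n, \tag{2}$$

$$z_i\sim N(\gamma_i,\sigma^2),\qquad i=1,\dots,n, \tag{3}$$

each with independent observations. We refer to (2) as the NP-GLM. Typically $\gamma_i=f(t_i)$ for design points $t_i$ in an arbitrary set, with repetitions allowed.

### 2.2 *Losses and Risks.*

A continuous function $\ell$ on $J^2$ is *locally quadratic* if it is positive off the diagonal and, for some $K_0$,

$$|\ell(x,x')-(x-x')^2|\le K_0|x-x'|^3 . \tag{4}$$

Write $h^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$, and write $\mathrm{KL}$ for the Kullback-Leibler divergence. In a regular family, squared error, the Hellinger loss $4h^2(P_x,P_{x'})$, and $2\,\mathrm{KL}(P_x,P_{x'})$ are all locally quadratic; see (11). In an NEF, so is $4/\tau$ times the loss $b(\theta)+b(\theta')-2b\{(\theta+\theta')/2\}$ of Kolaczyk and Nowak (2003, Corollary 1).

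Estimators take values in $J^n$ and may be randomized. Their risks in (2) and (3) are

$$r(T,\gamma)=E\sum_i\ell\{\gamma_i,T_i(y)\},\qquad r^G_\sigma(T,\gamma)=E\sum_i\{\gamma_i-T_i(z)\}^2 .$$

For $\Gamma\subset J^n$, let $R(\Gamma)$ and $R^G(\Gamma)$ be the corresponding minimax risks, the latter with $\sigma=1$. These risks are sums rather than averages, so the familiar rate $n^{-2\alpha/(2\alpha+1)}$ appears as $n^{1/(2\alpha+1)}$.

### 2.3 *Coarse Descriptions.*

A *$\delta$-box* is a product of $n$ closed subintervals of $J$, each of length at most $\delta$. A *$\delta$-code* for $\Gamma$ is a finite cover of $\Gamma$ by $\delta$-boxes $Q_u=\prod_iQ_{ui}$, together with numbers $L_u$ satisfying $\sum_ue^{-L_u}\le1$. The description length of $\gamma$ is

$$L(\gamma)=\min\{L_u:\gamma\in Q_u\}.$$

Let $H(\Gamma,\delta)$ be the logarithm of the least number of $\delta$-boxes covering $\Gamma$. Every $\delta$-code satisfies $H(\Gamma,\delta)\le\sup_\Gamma L$.

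Partitions supply a natural code for all of $J^n$. Fix an order $D$ and $\delta\le1$. Let $m_\delta(\gamma)$ be the least number of intervals on which a piecewise polynomial of order $D$ approximates $\gamma$ to within $\delta/4$ in every coordinate. There are at most $n^m$ partitions into $m$ intervals. On each interval, a volume comparison covers the relevant polynomials by $(C/\delta)^D$ sup-norm balls of radius $\delta/4$, where $C$ depends on $J$. Hence there is a $\delta$-code with

$$L(\gamma)\le m_\delta(\gamma)\{\log(2n)+D\log(C/\delta)\}. \tag{5}$$

For fixed $\delta$, this has the order of the penalty used by Kolaczyk and Nowak.

## 3 Comparison of Risks.

Throughout this section the family is regular and, except in Proposition 1, the loss is locally quadratic.

### 3.1 *Risk Functions.*

**Theorem 1** *There are $c,C>0$, depending only on the family, $J$ and $\ell$, such that the following hold for every $n$, every $\Gamma\subset J^n$, every $0<\epsilon\le1/4$ and every $c\epsilon^2$-code for $\Gamma$.*

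*i. For every estimator $T$ in the Gaussian model with $\sigma=1+\epsilon$, there is an estimator $\tilde T$ in the NP-GLM such that*

$$r(\tilde T,\gamma)\le(1+\epsilon)\,r^G_{1+\epsilon}(T,\gamma)+C\epsilon^{-2}L(\gamma)\qquad\text{for all }\gamma\in\Gamma .$$

*ii. For every estimator $T$ in the NP-GLM, there is an estimator $\tilde T$ in the Gaussian model with $\sigma=1-\epsilon$ such that*

$$r^G_{1-\epsilon}(\tilde T,\gamma)\le(1+\epsilon)\,r(T,\gamma)+C\epsilon^{-2}L(\gamma)\qquad\text{for all }\gamma\in\Gamma .$$

Nothing is assumed about $T$ or about the shape of $\Gamma$. The essential feature is that the accuracy $c\epsilon^2$ of the code does not depend on $n$. In a bound for a complexity-penalized estimator, the partition must describe the function to the accuracy at which it is being estimated, so the penalty is as large as the risk. Here a much coarser partition suffices. For equispaced samples of a function of bounded variation, (5) is $O(\log n)$, while the minimax risk is of order $n^{1/3}$.

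The proof has three steps. If the box containing $\gamma$ is revealed, each observation carries an amount of information close to half the current posterior variance of its parameter, whatever the family. The total information in the two models then nearly agrees, and differentiating it with respect to the amount of data shows that the posterior variances nearly agree as well. Finally, the box can be withdrawn, because it can improve predictions by only a limited number of nats in total.

### 3.2 *Minimax Risks.*

The change of noise level is unnecessary if $\Gamma$ satisfies either of the following conditions.

(S1) $\Gamma$ is star-shaped about one of its points.

(S2) $\Gamma=\{(\chi(\theta_1),\dots,\chi(\theta_n)):\theta\in\Theta\}$, where $\Theta$ is convex and $\chi$ is a $C^2$ bijection from a compact interval onto $J$ with nonvanishing derivative.

Condition (S2) covers classes that are convex on the scale of the natural parameter, of the mean, or of any other smooth link.

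**Theorem 2** *Suppose that $\Gamma\subset J^n$ satisfies (S1) or (S2). Then for $0<\epsilon\le1/4$,*

$$|R(\Gamma)-R^G(\Gamma)|\le\epsilon R^G(\Gamma)+C\epsilon^{-2}H(\Gamma,c\epsilon^2), \tag{6}$$

*where $c,C>0$ depend only on the family, $J$, $\ell$ and, under (S2), $\chi$. In particular, let $\Gamma_n$ be a sequence of such sets, with $\chi$ fixed and $R^G(\Gamma_n)>0$. If $H(\Gamma_n,\delta)=o\{R^G(\Gamma_n)\}$ for each $\delta>0$, then*

$$R(\Gamma_n)/R^G(\Gamma_n)\to1 .$$

Now let $\mathcal F$ be a class of $J$-valued functions on an arbitrary set. It *$\delta$-shatters* $t_1,\dots,t_k$ if there are levels $x_1,\dots,x_k$ such that, for every choice of signs $s_i$, some $f\in\mathcal F$ has $s_i\{f(t_i)-x_i\}\ge\delta$ for all $i$. Its fat-shattering dimension at scale $\delta$ is the supremum of such $k$. Measurability aside, finiteness at every scale characterizes the uniform Glivenko-Cantelli classes (Alon *et al.* 1997).

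Call $\mathcal F$ *risk equivalent* if for each $\epsilon>0$ there is $C_\epsilon$ such that

$$|R(\Gamma)-R^G(\Gamma)|\le\epsilon R^G(\Gamma)+C_\epsilon\log n \tag{7}$$

for every $n\ge2$, every design $t_1,\dots,t_n$, and every star-shaped subset $\Gamma$ of $\{(f(t_1),\dots,f(t_n)):f\in\mathcal F\}$.

**Theorem 3**

*i. If $\mathcal F$ has finite fat-shattering dimension at every scale, then it is risk equivalent.*

*Suppose further that the family is a non-Gaussian NEF and that $\ell$ is squared error or Hellinger loss.*

*ii. A convex class $\mathcal F$ is risk equivalent only if it has finite fat-shattering dimension at every scale.*

*iii. There is $\rho>1$ such that, along a sequence of sample sizes, some star-shaped sets $\Gamma_n$ of vectors with at most three constant pieces satisfy*

$$R^G(\Gamma_n)\le\{2+o(1)\}\log n,\qquad R(\Gamma_n)\ge\{2\rho+o(1)\}\log n .$$

Part (i) applies to Hölder balls of any positive smoothness on a cube of any dimension, to balls of bounded variation on an interval, and to all $J$-valued VC-subgraph classes. Part (iii) shows that $\log n$ in (7) cannot be replaced by $o(\log n)$. Thus the first-order cost of locating a single pulse does depend on the family.

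### 3.3 *The Role of the Loss.*

Among convex power losses, only the square permits a result like Theorem 2.

**Proposition 1** *Consider the Bernoulli family $P_x(y=1)=(1+\sin x)/2$ on $J=[-1,1]$. Give both models the loss $\sum_i|\gamma_i-T_i|^\kappa$, where $\kappa\ge1$ and $\kappa\ne2$. There are star-shaped sets $\Gamma_n\subset[-2n^{-1/10},2n^{-1/10}]^n$ on which the ratio of the Bernoulli to the Gaussian minimax risk has limit inferior greater than one.*

For these sets $H(\Gamma_n,\delta)=0$ when $n$ is large, so under locally quadratic loss the ratio tends to one. The losses in the proposition are bounded after normalization, and so the two models are not asymptotically equivalent in Le Cam's sense. Theorem 2 therefore holds in cases where asymptotic equivalence is false.

## 4 Applications.

### 4.1 *Besov Classes.*

Let $n$ be a power of two, and translate $J$ so that it contains $0$ in its interior. Let $e_{jk}$, for $-1\le j<\log_2n$ and $1\le k\le2^{j_+}$, be an orthonormal basis for the inner product $n^{-1}\sum_iu_iv_i$, where $j_+=\max(j,0)$. Assume that, for some $A$ independent of $n$,

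$$\sum_k|e_{jk}(i)|\le A\,2^{j/2}\qquad\text{for all }i,j . \tag{8}$$

The Haar basis qualifies, as does any wavelet basis whose level-$j$ elements are $O(2^{j/2})$ in size and have supports of bounded overlap. Let $\beta(\gamma)$ be the coefficients of $\gamma$, extended by zeros to all finer levels.

The Besov body $B=B^\alpha_{p,q}(M)$ consists of the sequences $\beta$ for which the numbers $2^{j_+(\alpha+1/2-1/p)}\|\beta_{j\cdot}\|_p$, $j\ge-1$, have $\ell_q$ norm at most $M$. We allow

$$0<\alpha<\infty,\qquad 0<p,q\le\infty,\qquad 1/p<\alpha+1/2,\qquad 0<M<\infty . \tag{9}$$

Put $\Gamma_n(B)=\{\gamma\in J^n:\beta(\gamma)\in B\}$. Let $\mathcal R(B,\sigma)$ be the minimax squared-error risk over $B$ in the infinite Gaussian sequence model with noise level $\sigma$. This is the quantity studied by Donoho and Johnstone (1998), and it is of order $\sigma^{4\alpha/(2\alpha+1)}$.

**Theorem 4** *Fix a regular family, a locally quadratic loss, and bases satisfying (8). There is one sequence of NP-GLM estimators $\hat\gamma_n$, not depending on $(\alpha,p,q,M)$, such that for every $B$ satisfying (9),*

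$$\sup_{\gamma\in\Gamma_n(B)}r(\hat\gamma_n,\gamma)\;\sim\;R\{\Gamma_n(B)\}\;\sim\;n\,\mathcal R(B,n^{-1/2}).$$

The condition $1/p<\alpha+1/2$ is the one used by Kolaczyk and Nowak. It admits discontinuous functions, and we also admit $p<1$. Their logarithmic factor is replaced by $1+o(1)$, and adaptation costs nothing to first order.

Theorem 4 places the Besov constraint on the variance-stabilized scale. For their own class, defined on the natural scale, we have the following non-adaptive statement.

**Corollary 1** *Consider an NEF whose natural parameter space contains $[-C_0,C_0]$ in its interior, where $C_0>0$, and a locally quadratic loss. Let $f$ range over the functions with $|f|\le C_0$ in the ball of radius $M$ of $B^\alpha_{p,q}([0,1])$, where (9) holds and $p,q\ge1$. Let $\Gamma_n$ consist of the vectors with $\gamma_i=g\big(n\int_{(i-1)/n}^{i/n}f\big)$. Then $R(\Gamma_n)/R^G(\Gamma_n)\to1$ as $n\to\infty$ through powers of two.*

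### 4.2 *Bursts and Packet Loss.*

A curve with a bounded number of peaks has at most $k$ monotone pieces, for some fixed $k\ge1$. Let $\Gamma_n\subset J^n$ be the set of such vectors, with jumps allowed. It is star-shaped about any constant vector.

Each monotone piece is within $\delta/4$ of a step function with $O(1/\delta)$ steps, so (5) gives $H(\Gamma_n,\delta)=O\{\delta^{-1}\log(n/\delta)\}$. Assouad's lemma, applied to staircases with about $n^{1/3}$ steps, gives $R^G(\Gamma_n)\gtrsim n^{1/3}$. Taking $\epsilon^5=n^{-1/3}\log n$ in (6) yields

$$R(\Gamma_n)/R^G(\Gamma_n)=1+O\{(n^{-1/3}\log n)^{1/5}\}.$$

The Gaussian risk depends on $J$ only through its length. Hence Poisson counts with means in $[\mu_0,\mu_1]\subset(0,\infty)$, and binomial counts of $m$ packets with loss probabilities in $[p_0,p_1]\subset(0,1)$, have asymptotically equal minimax Hellinger risks over this class whenever

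$$\sqrt{\mu_1}-\sqrt{\mu_0}=\sqrt m\,\big(\arcsin\sqrt{p_1}-\arcsin\sqrt{p_0}\big)>0 .$$

The counts need not be large, and $m=1$ is allowed.

## 5 Discussion.

Under locally quadratic loss, estimating a function involves two tasks. The first is to locate it to within a small fixed tolerance. That cost depends on the large deviations of the family, and it is bounded by a multiple of a description length. The second is to refine the estimate within the tolerance, and to first order that cost depends only on Fisher information. For the usual nonparametric classes the second cost dominates, which is why the Gaussian constants reappear.

Three restrictions should be kept in mind. The interval $J$ is compact, so Poisson means and binomial probabilities stay away from their boundaries. The loss is measured at the design points. Finally, the estimators are produced by a minimax theorem. Whether the constant in Theorem 4 can be attained at a computational cost comparable to that of the tree algorithms of Kolaczyk and Nowak is not settled here.

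## 6 Appendix: Proofs.

We write $I$ for mutual information and $\mathrm{Ent}$ for entropy, both in nats. All priors are finitely supported. Through the proof of Theorem 2, implied constants depend only on the family, $J$, $\ell$ and $\chi$, and $\delta$ is smaller than a constant of the same kind.

A *channel* on an interval $Q$ assigns to each $x\in Q$ a law for an observation $V$. We say that it has *information $a$ within $\eta$* if, for every $X$ taking finitely many values in $Q$,

$$|2I(X;V)-a\operatorname{Var}X|\le\eta\operatorname{Var}X .$$

**Lemma 1** *For a regular family there is a constant $K\ge1$ with the following properties.*

*(a) On every subinterval of $J$ of length at most $\delta$, the family has information $1$ within $K\delta$.*

*(b) There is a map $\psi$ from probability laws to $J$ such that $|\psi(P)-\psi(P')|\le Kh(P,P')$. Moreover, if $\nu$ lives on such a subinterval and has mean $m$ and variance $v$, then $P_\nu=\int P_x\,d\nu(x)$ satisfies $|\psi(P_\nu)-m|\le Kv$.*

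*For the family $N(x,1/a)$, part (a) holds with information $a$ uniformly in $0<a\le3$, and part (b) holds uniformly in $1\le a\le2$.*

**Proof:** Put $S=S_m$. For $|x-m|\le\delta$ we have $p_x/p_m\le e^{\delta F}$, and Taylor's theorem gives

$$\big|p_x/p_m-1-(x-m)S\big|\le\tfrac12(x-m)^2(F+F^2)e^{\delta F}. \tag{10}$$

By (1), the moments $E_x(F^ke^{2\delta F})$ are uniformly bounded for each $k$. We may therefore differentiate under the integral, which gives $E_xS_x=0$ and $E_x\partial_xS_x=-1$. Expanding $\log p_m$ about $x$, and $(p_x/p_m)^{1/2}$ about $m$, now shows that

$$2\,\mathrm{KL}(P_x,P_m)=(x-m)^2+O(|x-m|^3),\qquad 4h^2(P_x,P_m)=(x-m)^2+O(|x-m|^3). \tag{11}$$

Let $X\sim\nu$. Then $I(X;y)\le\int\mathrm{KL}(P_x,P_m)\,d\nu(x)=\{1+O(\delta)\}v/2$.

For the reverse inequality, apply the Donsker-Varadhan inequality to the function $(X-m)S(y)$. If $y'$ has the marginal law of $y$ and is independent of $X$, then

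$$I(X;y)\ge E\{(X-m)S(y)\}-\log Ee^{(X-m)S(y')}.$$

By (10), $E_xS=x-m+O\{(x-m)^2\}$, so the first term is $\{1+O(\delta)\}v$. Since $e^w\le1+w+w^2e^{|w|}/2$, the logarithm is at most

$$\tfrac v2\,E\{S(y')^2e^{\delta|S(y')|}\}\le\tfrac v2\,E_m(S^2e^{2\delta F})=\{1+O(\delta)\}\tfrac v2 .$$

This proves (a).

By (11), compactness, and the distinctness of the $P_x$, there is $K'$ with $|x-x'|\le K'h(P_x,P_{x'})$ on $J^2$. Let $\psi(P)$ be the projection onto $J$ of $\inf_{x\in J}\{x+K'h(P,P_x)\}$. This map is $K'$-Lipschitz, and $\psi(P_m)=m$. Integrating (10) against $\nu$ removes the linear term, so

$$h^2(P_\nu,P_m)\le E_m(p_\nu/p_m-1)^2=O(v^2).$$

This proves (b). The Gaussian statements follow on multiplying the parameter and the observation by $\sqrt a$. $\square$

The next lemma is the tensorization property of Körner and Marton (1977).

**Lemma 2** *Let $\gamma$ be random in a box, and let $V$ and $W$ be obtained by passing its coordinates through independent channels. Suppose that $I(X;V_i)\ge I(X;W_i)$ for every $i$ and every input $X$ on the $i$th side of the box. Then $I(\gamma;V)\ge I(\gamma;W)$.*

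**Proof:** Let $D=(V_1,\dots,V_{i-1},W_{i+1},\dots,W_n)$. Then

$$I(\gamma;D,V_i)-I(\gamma;D,W_i)=I(\gamma_i;V_i\mid D)-I(\gamma_i;W_i\mid D)\ge0 .$$

Summing over $i$ gives the result. $\square$

The main step is the following comparison of Bayes risks.

**Lemma 3** *Fix $K_1\ge K$. There are $c,C>0$ such that the following holds for $0<\epsilon\le1/4$, $\delta\le c\epsilon^2$ and $\eta=K_1\delta$.*

*Let $\gamma$ be random, and let $U$ be a function of $\gamma$ such that $\gamma$ lies in the $\delta$-box $Q_U$. Let $V$ be either the data (2), with $a=1$, or the data (3), with $a=\sigma^{-2}\in[1,2]$ and $\ell$ equal to squared error. Let $W_1,\dots,W_n$ be independent given $\gamma$. Suppose that, when $U=u$, each $W_i$ is the output at $\gamma_i$ of a channel on $Q_{ui}$ with information $a'$ within $\eta$, where $0<a'\le a-\epsilon$. Then some estimator $\hat\gamma$ based on $V$ alone satisfies*

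$$E\sum_i\ell(\gamma_i,\hat\gamma_i)\le(1+\epsilon)\mathcal M+C\epsilon^{-2}\,\mathrm{Ent}(U),\qquad\text{where }\ \mathcal M=\sum_iE\operatorname{Var}(\gamma_i\mid W,U).$$

**Proof:** Take $c$ small enough that $3\delta^2\le\eta\le\epsilon/4$. Put $\Delta=a-a'\ge\epsilon$, and define $s$ by $(1-s)(a-\eta)=a'+\eta$. Then

$$s(a-\eta)=\Delta-2\eta,\qquad \epsilon/4\le s<1 .$$

Let $V^t$ be obtained by retaining each $V_i$ independently with probability $t$, the pattern of retention being observed. Let $V^t_{-i}$ be the same with coordinate $i$ omitted.

*Step 1: comparing total information.* Condition on $U$. For any input $X$ on $Q_{Ui}$,

$$2I(X;V_i^{1-s})\ge(1-s)(a-\eta)\operatorname{Var}X\ge2I(X;W_i).$$

Lemma 2 therefore gives

$$I(\gamma;V^{1-s}\mid U)\ge I(\gamma;W\mid U). \tag{12}$$

Next let $Z_i\sim N(\gamma_i,1/a'')$ be further independent observations, where $a''=\Delta+4\eta\le3$. By Pinsker's inequality,

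$$\operatorname{Var}E(X\mid W_i)\le\tfrac12\delta^2I(X;W_i)\le\delta^2\operatorname{Var}X .$$

The chain rule and Lemma 1(a) then give

$$2I(X;W_i,Z_i)\ge\{a'-\eta+(a''-\eta)(1-\delta^2)\}\operatorname{Var}X\ge(a+\eta)\operatorname{Var}X\ge2I(X;V_i).$$

By Lemma 2,

$$I(\gamma;V\mid U)\le I(\gamma;W\mid U)+I(\gamma;Z\mid W,U).$$

The last term is at most the expected divergence of the law of $Z$ given $\gamma$ from the Gaussian law with the same covariance and mean $E(\gamma\mid W,U)$. That expectation is $a''\mathcal M/2$. Combining this with (12),

$$I(\gamma;V\mid U)-I(\gamma;V^{1-s}\mid U)\le\tfrac12(\Delta+4\eta)\mathcal M . \tag{13}$$

*Step 2: passing to posterior variances.* Summing over subsets $\mathcal A$ of $\{1,\dots,n\}$, we have

$$I(\gamma;V^t\mid U)=\sum_{\mathcal A}t^{|\mathcal A|}(1-t)^{n-|\mathcal A|}I(\gamma;V_{\mathcal A}\mid U),$$

and likewise for $I(U;V^t)$. Differentiating these polynomials and using the chain rule gives

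$$\frac d{dt}I(\gamma;V^t\mid U)=\sum_iI(\gamma_i;V_i\mid V^t_{-i},U),\qquad \frac d{dt}I(U;V^t)=\sum_iI(U;V_i\mid V^t_{-i}).$$

Now draw $t$ uniformly from $[1-s,1]$, independently of $(\gamma,V)$, and put $D_i=(t,V^t_{-i})$. The left side of (13) equals $s\sum_iI(\gamma_i;V_i\mid D_i,U)$. By Lemma 1(a),

$$\sum_iE\operatorname{Var}(\gamma_i\mid D_i,U)\le\frac{\Delta+4\eta}{\Delta-2\eta}\,\mathcal M\le(1+12\eta/\epsilon)\mathcal M . \tag{14}$$

Integrating the second derivative formula in the same way gives

$$\sum_iI(U;V_i\mid D_i)=\frac{I(U;V)-I(U;V^{1-s})}{s}\le\frac{4\,\mathrm{Ent}(U)}{\epsilon}. \tag{15}$$

*Step 3: withdrawing $U$.* Define

$$\hat\gamma_i=\psi\{\mathrm{Law}(V_i\mid D_i)\},\qquad \bar\gamma_i=\psi\{\mathrm{Law}(V_i\mid D_i,U)\}.$$

The first is a randomized estimator based on $V$ alone. Put $d_i=\gamma_i-\bar\gamma_i$ and $d_i'=\bar\gamma_i-\hat\gamma_i$.

Given $(D_i,U)$, the law of $V_i$ is the mixture over the conditional law of $\gamma_i$, which lives on $Q_{Ui}$. Lemma 1(b) and (14) thus give

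$$|d_i|=O(\delta),\qquad E\sum_id_i^2\le(1+K^2\delta^2)(1+12\eta/\epsilon)\mathcal M .$$

The expected divergence of $\mathrm{Law}(V_i\mid D_i,U)$ from $\mathrm{Law}(V_i\mid D_i)$ is $I(U;V_i\mid D_i)$. Since $h^2\le\mathrm{KL}$, Lemma 1(b) and (15) give

$$E\sum_i(d_i')^2\le4K^2\,\mathrm{Ent}(U)/\epsilon .$$

Finally, $|d'_i|$ is at most the length of $J$, so (4) implies

$$\ell(\gamma_i,\hat\gamma_i)\le(d_i+d_i')^2+4K_0(|d_i|^3+|d_i'|^3)\le\{1+\epsilon/2+O(\delta)\}\,d_i^2+O(1/\epsilon)\,(d_i')^2 .$$

Sum over $i$ and take expectations. As $\eta/\epsilon\le K_1c\epsilon$, the lemma follows when $c$ is small. $\square$

We need three further facts.

*(A) Projection.* By (4) and compactness, $\ell(x,x')\ge(x-x')^2/K_2$ for some $K_2$. Treating separately the cases $(x-x')^2\le K_2\delta^2$ and $(x-x')^2>K_2\delta^2$, we get

$$\min\{(x-x')^2,\delta^2\}\le\{1+O(\delta)\}\,\ell(x,x').$$

Suppose that a random vector $\gamma'$ lies in a $\delta$-box determined by $U$. Projecting any estimator $T(W)$ onto that box shows that

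$$\sum_iE\operatorname{Var}(\gamma'_i\mid W,U)\le\{1+O(\delta)\}\,E\sum_i\ell\{\gamma_i',T_i(W)\}.$$

*(B) The minimax theorem.* Consider a dominated model with a compact metric action space and a loss continuous in the action. Let $w$ be a real function on the parameter set. Suppose that for every finitely supported prior $\pi$ some estimator has Bayes risk at most $\int w\,d\pi$. Then some randomized estimator has risk at most $w$ everywhere (see Strasser 1985). For finite parameter sets this follows by separation. The general case follows because the randomized estimators form a weakly compact set on which each risk is continuous.

*(C) Soft thresholding.* For an observation from $N(\mu,1)$, soft thresholding at $\lambda$ has squared-error risk at most $e^{-\lambda^2/2}+\min(\mu^2,1+\lambda^2)$ (see Donoho and Johnstone 1994).

**Proof of Theorem 1:** Fix a prior $\pi$ on $\Gamma$, and let $U$ index a box attaining $L(\gamma)$. Since $\sum_ue^{-L_u}\le1$, we have $\mathrm{Ent}(U)\le\int L\,d\pi$.

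For part (i), apply Lemma 3 with $V=y$ and $W=z$, so that $a=1$ and $a'=(1+\epsilon)^{-2}\le1-\epsilon$. Clearly $\mathcal M\le\int r^G_{1+\epsilon}(T,\gamma)\,d\pi$. Thus some estimator satisfies the stated bound on average under $\pi$, and (B) completes the argument.

For part (ii), apply Lemma 3 with $\epsilon/2$ in place of $\epsilon$, with $V=z$ and $W=y$. Here $a=(1-\epsilon)^{-2}\in[1+\epsilon,2]$ and $a'=1$. By (A), $\mathcal M\le\{1+O(\delta)\}\int r(T,\gamma)\,d\pi$. For small $c$ we have $(1+\epsilon/2)\{1+O(\delta)\}\le1+\epsilon$, and (B) applies again. $\square$

**Proof of Theorem 2:** Let $\delta=c\epsilon^2$ and $H=H(\Gamma,\delta)$. Cover $\Gamma$ by $e^H$ boxes $Q_u$, and choose $\gamma^u\in\Gamma\cap Q_u$. Under (S1), with center $\gamma^*$, define

$$\phi_{ui}(x)=(1-\epsilon)x+\epsilon\gamma_i^* .$$

Under (S2), define

$$\phi_{ui}(x)=\chi\{(1-\epsilon)\chi^{-1}(x)+\epsilon\chi^{-1}(\gamma^u_i)\}.$$

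In both cases the coordinatewise map $\phi_u$ sends $\Gamma\cap Q_u$ into $\Gamma$, and $\phi_{ui}'=1-\epsilon+O(\delta)$ on $Q_{ui}$. For small $c$, the image $\phi_u(Q_u)$ is therefore a $\delta$-box. Writing a variance as half the mean squared difference of two independent copies gives

$$\operatorname{Var}\phi_{ui}(X)=\{(1-\epsilon)^2+O(\delta)\}\operatorname{Var}X\qquad\text{for every }X\text{ in }Q_{ui}. \tag{16}$$

Fix a prior on $\Gamma$. Let $U$ index a box containing $\gamma$, so that $\mathrm{Ent}(U)\le H$, and put $\gamma'=\phi_U(\gamma)\in\Gamma$. Take $\sigma=1$. Let $V$ be data from either one of the two models at $\gamma$, and let $W$ be data from the other model at $\gamma'$. Denote the minimax risks of these models over $\Gamma$ by $R_V$ and $R_W$.

By Lemma 1(a) and (16), the channel from $\gamma_i$ to $W_i$ has information $a'=(1-\epsilon)^2\le1-\epsilon$ within $O(\delta)$. By (16) and (A),

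$$\mathcal M\le\{(1-\epsilon)^{-2}+O(\delta)\}R_W .$$

Lemma 3 and (B) now give $R_V\le(1+6\epsilon)R_W+C\epsilon^{-2}H$ when $c$ is small. This holds with the two models in either order. Replacing $\epsilon$ by $\epsilon/6$ and adjusting $c$ and $C$ yields (6). The last assertion follows by letting $n\to\infty$ and then $\epsilon\to0$. $\square$

**Proof of Theorem 3:** Aiyer *et al.* (2026, Theorem 2) prove the following. If a bounded class has finite fat-shattering dimension at every scale, then at each fixed radius the logarithm of its sup-norm covering number on $n$ points is $O(\log n)$, uniformly in the points. Part (i) follows from this and Theorem 2.

For the other two parts we use a common construction. The function $b$ is analytic and not quadratic, so every subinterval of $J$ has an interior point $x_0=g(\theta_0)$ with $b'''(\theta_0)\ne0$. For $x_1=g(\theta_1)$, Taylor expansion gives

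$$2\,\mathrm{KL}(P_{x_1},P_{x_0})-(x_1-x_0)^2=\frac{b'''(\theta_0)}{6\tau}(\theta_1-\theta_0)^3+O(|\theta_1-\theta_0|^4).$$

Both losses under consideration are smooth and symmetric, so $\ell(x_1,x_0)=(x_1-x_0)^2+O(|x_1-x_0|^4)$. Write $\mathcal K=\mathrm{KL}(P_{x_1},P_{x_0})$. We can thus choose $x_1$ in the same subinterval, on the appropriate side of $x_0$, and $\xi\in(0,1)$, so that

$$\rho=(1-\xi)\,\ell(x_1,x_0)/(2\mathcal K)>1 .$$

Take $k$ groups of $N$ blocks, each block having $m=\lfloor(1-\xi)\log N/\mathcal K\rfloor$ coordinates. Let $\Gamma$ consist of the vectors that are constant on blocks, take values between $x_0$ and $x_1$, and differ from $x_0$ on at most one block per group. This set is star-shaped. Applying (C) to the centered and standardized block sums, with $\lambda^2=2\log N$, gives

$$R^G(\Gamma)\le k(2\log N+2). \tag{17}$$

For a lower bound on $R(\Gamma)$, choose independently in each group a uniformly random block $j^*$ and give it the value $x_1$. Within a group, let $\Lambda_j$ be the likelihood ratio of $x_1$ to $x_0$ on block $j$. The posterior probability of block $j$ is $w_j=\Lambda_j/\sum_l\Lambda_l$.

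By the law of large numbers, $\Pr(\Lambda_{j^*}\le N^{1-\xi/2})\to1$ as $N\to\infty$. For $j\ne j^*$, the variable $\Lambda_j1\{\Lambda_j\le N^{1-\xi/2}\}$ has mean equal to this probability and variance at most $N^{1-\xi/2}$. Chebyshev's inequality gives $\sum_l\Lambda_l\ge N/2$ with probability tending to one. Hence $w_{j^*}\to0$ in probability.

The Bayes risk of a group is $m\sum_jE\{w_j\varphi(w_j)\}=mE\varphi(w_{j^*})$, where

$$\varphi(w)=\min_{x\in J}\{\ell(x_1,x)+(w^{-1}-1)\ell(x_0,x)\}.$$

The function $\varphi$ is bounded and tends to $\ell(x_1,x_0)$ as $w\to0$. Therefore, uniformly in $k$,

$$R(\Gamma)\ge\{2\rho+o(1)\}\,k\log N. \tag{18}$$

With $k=1$ and $n=Nm$, (17) and (18) prove part (iii).

For part (ii), suppose that a convex class $\mathcal F$ $\delta$-shatters arbitrarily large sets. By the pigeonhole principle, there is a level $x_*$ such that arbitrarily large sets are $\delta/2$-shattered with all levels equal to $x_*$. Fix such a set, and let $v$ be any vector indexed by it with entries in $[x_*-\delta/2,x_*+\delta/2]$. The shattering functions meet every closed orthant with vertex $v$, so no hyperplane strictly separates $v$ from their convex hull. Thus $v$ is the restriction of a member of $\mathcal F$.

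Carry out the construction above in this interval, with $k=N$, using $N^2$ shattered points each repeated $m$ times. Then $n=N^2m$, and (17) and (18) contradict (7) for any $\epsilon<\rho-1$. $\square$

**Proof of Proposition 1:** Let $n$ be large and $\zeta=n^{-1/10}$. Let $X$ equal $2\zeta$ with probability $w$ and $-\zeta$ otherwise, where $w$ is chosen so that $E\sin X=0$. Then $w\to1/3$. Let $\Gamma_n$ consist of the vectors $tv$, where $|t|\le1$, $v\in\{-\zeta,2\zeta\}^n$, and the fraction of entries of $v$ equal to $2\zeta$ is within $n^{-1/4}$ of $w$. Put

$$\Phi(x)=\tfrac23|1+x|^\kappa+\tfrac13|2-x|^\kappa .$$

Since $\Phi'(0)=\kappa(2-2^{\kappa-1})/3\ne0$, there is $x^*\in(-1,1)$ with $\Phi(x^*)<\Phi(0)$.

In the Bernoulli model take the prior $\gamma_i=\xi X_i$, where $\xi$ is a symmetric random sign and the $X_i$ are independent copies of $X$. Given $\xi$, the observations are fair coin tosses. Hence the posterior law of $\gamma_i$ has density $1\pm\sin\gamma_i\ge1-2\zeta$ relative to its prior law, which is symmetric. By convexity of the loss, the Bayes risk is at least $(1-2\zeta)nE|X|^\kappa$. The prior gives $\Gamma_n$ probability tending to one, and estimators may be restricted to $[-2\zeta,2\zeta]^n$. So the minimax risk is at least $\{\Phi(0)+o(1)\}n\zeta^\kappa$.

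In the Gaussian model, $\sum_i(z_i^3-3z_i)/(2n\zeta^3)$ has mean $t+o(1)$ and variance $O(n^{-1}\zeta^{-6})=o(1)$, uniformly over $\Gamma_n$. Let $\hat t$ be its projection onto $[-1,1]$, and estimate every coordinate by $\hat tx^*\zeta$. The maximum risk is at most $\{\Phi(x^*)+o(1)\}n\zeta^\kappa$. $\square$

**Proof of Theorem 4:** We use two results from Zhang (2005, equation (3.10) and Theorem 3.4), valid for all $B$ satisfying (9). First, $\mathcal R(B,\sigma)\asymp\sigma^{4\alpha/(2\alpha+1)}$ as $\sigma\to0$. Second, there is an estimator depending only on the data and $\sigma$ whose maximum risk over every such $B$ is $\{1+o(1)\}\mathcal R(B,\sigma)$. Since $B$ is star-shaped about zero, rescaling also gives

$$\mathcal R(B,a\sigma)\le a^2\,\mathcal R(B,\sigma)\qquad(a\ge1). \tag{19}$$

Put $\sigma_n=n^{-1/2}$, $d_n=n^{1/(2\alpha+1)}$ and $\bar p=\min(p,2)$. Then $n\mathcal R(B,\sigma_n)\asymp d_n$ and $\bar p(\alpha+1/2)>1$. Constants may now depend on $B$ and $A$. Every $\beta\in B$ satisfies

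$$\sum_k|\beta_{jk}|^{\bar p}\le C\,2^{j\{1-\bar p(\alpha+1/2)\}}, \tag{20}$$

where Hölder's inequality is used if $p>2$.

*A code for $J^n$.* Let $n$ be large, and put $\epsilon_n=1/\log n$, $\delta=c\epsilon_n^2$ and $\omega=\delta/\{2A(1+\log_2n)\}$. Round each $2^{j/2}\beta_{jk}(\gamma)$ toward zero to a multiple of $\omega$. By (8), this changes each coordinate of $\gamma$ by at most $\delta/2$. The rounded coefficients therefore specify a $\delta$-box containing $\gamma$.

The coefficients of vectors in $J^n$ are bounded, so the position and value of a nonzero rounded coefficient can be chosen in at most $n^2$ ways. We obtain a $\delta$-code by assigning length $(N+1)\log2+2N\log n$ to a box with $N$ nonzero rounded coefficients. This code does not depend on $B$. For $\gamma\in\Gamma_n(B)$, (20) gives

$$N\le\omega^{-\bar p}\sum_{j,k}|2^{j/2}\beta_{jk}|^{\bar p}\le C\omega^{-\bar p}\sum_{j<\log_2n}2^{j(1-\alpha\bar p)}\le n^{(1-\alpha\bar p)_+}(\log n)^{O(1)}. \tag{21}$$

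The inequality $\bar p(\alpha+1/2)>1$ is equivalent to $1-\alpha\bar p<1/(2\alpha+1)$. Hence

$$\epsilon_n^{-2}\sup_{\Gamma_n(B)}L=o(d_n). \tag{22}$$

*Upper bound.* Given data (3) with $\sigma=1+\epsilon_n$, compute the empirical coefficients and append simulated pure noise at all finer levels. Apply Zhang's estimator, discard the finer levels, transform back, and project onto $J^n$. By (19), the maximum risk over $\Gamma_n(B)$ is at most $\{1+o(1)\}n\mathcal R(B,\sigma_n)$. Let $\hat\gamma_n$ be the NP-GLM estimator supplied by Theorem 1(i), with $\Gamma=J^n$ and the code above. By (22) it obeys the same bound, for every $B$.

*Lower bound.* The set $\Gamma_n(B)$ is star-shaped. By Theorem 2 and (22), it suffices to show that

$$n\mathcal R(B,\sigma_n)\le\{1+o(1)\}R^G\{\Gamma_n(B)\}+o(d_n). \tag{23}$$

An observation of $\beta\in B$ at noise level $\sigma_n'=\sigma_n\{1+(\log n)^{-2}\}^{-1/2}$ can be split by randomization into independent observations $Z$ and $Z'$, at noise levels $\sigma_n$ and $\sigma_n\log n$. Let $j_1=\lfloor\log_2\sqrt{nd_n}\rfloor$ and

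$$\mathcal S=\{(j,k):j\le j_1,\ |Z'_{jk}|>\sigma_n\log^2n\}.$$

Let $\mathcal E$ be the event that $|Z'_{jk}-\beta_{jk}|\le\lambda_n=\frac12\sigma_n\log^2n$ for all $j\le j_1$ and all $k$. The probability of its complement is smaller than any power of $n$. We estimate $\beta$ in three parts.

At each level $j>j_1$, soft threshold $Z_{jk}$ at $2\sigma_n\sqrt j$. We use (C), (20), and the inequality $\min(\beta^2,\sigma_n^2)\le\sigma_n^{2-\bar p}|\beta|^{\bar p}$. They show that $n$ times the risk at these levels is at most

$$O(1)+Cd_n\sum_{j>j_1}j\,(2^j/d_n)^{1-\bar p(\alpha+1/2)}=o(d_n).$$

On $\mathcal S$, estimate $\beta_{jk}$ by $Z_{jk}$. Then $n$ times the risk is $E|\mathcal S|$. On $\mathcal E$, every index in $\mathcal S$ has $|\beta_{jk}|>\lambda_n$, so (20) gives

$$|\mathcal S|\le C\sum_j\min\big[2^j,\ \lambda_n^{-\bar p}2^{j\{1-\bar p(\alpha+1/2)\}}\big]=O(\lambda_n^{-2/(2\alpha+1)})=o(d_n).$$

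Since $|\mathcal S|\le n$ always, $E|\mathcal S|=o(d_n)$.

For the remaining indices, let $\beta'$ be $\beta$ with its entries in $\mathcal S$ and above level $j_1$ set to zero. Then $\beta'\in B$. On $\mathcal E$ all its entries are at most $3\lambda_n$ in size. By (8), the corresponding vector has sup norm $O\{(d_n/n)^{1/4}\log^2n\}=o(1)$, and so belongs to $\Gamma_n(B)$ for large $n$.

Replace the entries of $Z$ in $\mathcal S$ and above level $j_1$ by fresh pure noise. Given $Z'$, the levels below $\log_2n$ are then the empirical coefficients of model (3), with $\sigma=1$ and mean coefficients $\beta'$. Apply a minimax estimator for $\Gamma_n(B)$, which exists by (B), and use its coefficients at the remaining indices. On $\mathcal E$, $n$ times the conditional risk is at most $R^G\{\Gamma_n(B)\}$. Off $\mathcal E$ it is $O(n)$.

All these bounds are uniform over $B$. Adding them gives $n\mathcal R(B,\sigma_n')\le R^G\{\Gamma_n(B)\}+o(d_n)$, and (23) follows from (19). $\square$

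**Proof of Corollary 1:** The vectors $\theta$ of local averages form a convex set, so (S2) holds with $\chi=g$. The discrete Haar coefficients of $\theta$ are Haar coefficients of $f$. For any $0<\alpha'<\min(\alpha,1)$, the $L_p$ modulus of continuity of $f$ is $O(t^{\alpha'})$, uniformly over the ball. These coefficients therefore satisfy (20) with $\alpha'$ in place of $\alpha$.

Since $g$ is Lipschitz, the argument leading to (21) gives

$$H(\Gamma_n,\delta)\le n^{(1-\alpha'\bar p)_+}(\log n)^{O(1)}$$

for each fixed $\delta$. As $\bar p\ge1$, this is $o(d_n)$ when $\alpha'$ is close enough to $\min(\alpha,1)$. On the other hand, $R^G(\Gamma_n)\gtrsim d_n$ by Assouad's lemma, applied to about $d_n$ disjoint smooth bumps whose height is a small multiple of $d_n^{-\alpha}$. Theorem 2 completes the proof. $\square$
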